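\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{Malleable Coding with Insertions and Deletions:\\
Converse Bounds for Memoryless Palimpsests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ML}{M_{\mathrm{Lev}}}
\newcommand{\MH}{M_{\mathrm{Ham}}}

\begin{document}
\maketitle

\begin{abstract}
In the palimpsest problem, two versions of a source are encoded separately, and an update costs the edit distance between the two codewords. We prove converse bounds for the Levenshtein distance, which allows stored symbols to be inserted and deleted as well as overwritten. Let the versions be a memoryless pair on a finite alphabet with positive marginals, and let $\epsilon$ be the probability that a letter changes, minimized over relabelings. At every rate $K\ge2$ that suffices for uncompressed letter-by-letter storage, the least cost per source letter of a block code is of order $\min\{\epsilon,1/\ln K\}$. The constants depend only on the smallest marginal probability and the storage alphabet, and substitutions alone attain this order. For each fixed source, the Levenshtein and Hamming optima also agree to leading order as $K\to\infty$. The proofs rest on two inequalities that bound the entropy of a hypercontractive pair of random strings in terms of their expected edit distance.
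\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{ converse} for a code is often proved one stored symbol at a time. The entropy of a codeword is at most the sum of the entropies of its symbols, and a cost that is additive over positions can be compared with this sum term by term. The method fails on a medium that permits insertions and deletions. One operation moves every later symbol, and the symbols to be compared are known only after both words have been seen.

This difficulty arises in the \emph{palimpsest problem} of Varshney, Kusuma, and Goyal \cite{VKG}. A source word $X_1^n$ is changed into $Y_1^n$ by a memoryless channel. Each word is encoded without knowledge of the other, at $K$ storage symbols per source letter. The \emph{malleability cost} $M$ is the expected edit distance between the codewords, per source letter. The Levenshtein distance is a main example in \cite{VKG}, motivated by storage in DNA. The exponential length bound proved there, however, concerns the Hamming distance and codes that make a single change per typical update.

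We determine the trade-off for the Levenshtein distance up to constant factors, at all rates $K\ge2$ that suffice for uncompressed letter-by-letter storage. Let $\ML(K)$ and $\MH(K)$ be the least costs of block codes under the two distances. Let $\epsilon$ be the probability that $Y$ differs from $X$ after the best relabeling. Then
\begin{equation}
\label{eq:main}
c_1\min\Big\{\epsilon,\frac1{\ln K}\Big\}\le \ML(K)\le\MH(K)\le c_2\min\Big\{\epsilon,\frac1{\ln K}\Big\}.
\end{equation}
The marginals are assumed positive. The constants depend on the smallest marginal probability and the storage alphabet, but not on $K$ or otherwise on the editing channel. So no code improves on uncompressed storage by more than a constant factor until its rate is exponential in $1/\epsilon$.

For a fixed source and $K\to\infty$, insertions and deletions do not even change the leading constant:
\begin{equation}
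\label{eq:limit}
\lim_{K\to\infty}\ML(K)\ln K=\lim_{K\to\infty}\MH(K)\ln K=H(X|Z)+H(Y|Z),
\end{equation}
where $Z$ is the G\'acs--K\"orner common part of $X$ and $Y$.

The upper bounds come from schemes already in \cite{VKG}. Our contribution is the two lower bounds for the Levenshtein distance. The idea is that strings which are close in edit distance, and have large entropy, share information that is cheap to agree on. Hypercontractivity limits how much such information two versions of a memoryless source can have.

\subsubsection*{Outline and Preview}
Section~\ref{sec:examples} shows the gap left by elementary arguments, and Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:problem} gives definitions, and Section~\ref{sec:codes} records the achievable points. Section~\ref{sec:strings} proves two inequalities for random strings, Theorems~\ref{thm:cut} and~\ref{thm:center}. Section~\ref{sec:general} derives (\ref{eq:main}) and (\ref{eq:limit}) from them, as Theorems~\ref{thm:order} and~\ref{thm:sharp}. Section~\ref{sec:final} lists what remains open.

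\section{Simple Examples}
\label{sec:examples}
Let $X_1^n$ be uniform bits, each flipped with probability $\epsilon\le\frac12$, and let the medium be binary.

\paragraph{Store the source}
This has $K=1$ and $M=\epsilon$.

\paragraph{Store pulse positions}
Read the source in groups of about $\log_2K$ bits. Represent each group by the position of a single one in a field of zeros. An update makes at most two changes per group, so $M$ is at most about $2/\log_2K$. This bound ignores the correlation between the versions.

\paragraph{Count the updates}
The old codeword and a list of edits determine the new codeword. Bounding the entropy of the list gives
\begin{equation}
\label{eq:count}
H(Y|X)\le cM\ln(2+K/M)
\end{equation}
for a constant $c$. The left side is only of order $\epsilon\ln(1/\epsilon)$. Thus (\ref{eq:count}) leaves open that a rate polynomial in $1/\epsilon$ divides the cost by any chosen constant. At $K=e^{1/\epsilon}$ it permits a cost of order $\epsilon^2\ln(1/\epsilon)$. By (\ref{eq:main}), the true order is $\epsilon$ throughout this range.

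\paragraph{Let symbols slide}
Insertions and deletions can help. Take $\epsilon=\frac12$ and $K=1$. The codewords are independent and almost all their bits must be almost unbiased, so $\MH(1)=\frac12$. The words $010$ and $101$ are at Hamming distance $3$ and Levenshtein distance $2$. Storing the source and comparing triples therefore gives $\ML(1)\le\frac12-\frac1{96}$.

\section{Background}
\label{sec:background}
\subsection{Update Costs in Source Coding}
The palimpsest problem is treated through graph embedding in \cite{VKG,VKG16}. The pulse-position code is credited in \cite{VKG} to Gallager. G\'acs--K\"orner common information \cite{GK} appears in the companion problem of reusing a fixed segment \cite{VKGfixed}.

Bounds like (\ref{eq:count}) govern write-efficient memories \cite{AZ}, where the encoder sees the old codeword. Wen and Gohari \cite{WG} recently gave degree and clique bounds for source codes with worst-case Hamming stability. At high rate these also have the order of (\ref{eq:count}). Codes with small update cost at rates near entropy are constructed in \cite{MM,VT}. We know of no earlier converse for Levenshtein malleability at constant rate that goes beyond counting.

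\subsection{Common Randomness and Edit Distance}
Hypercontractivity limits the probability that observers of correlated sources agree on an unlikely value \cite{AG,BM,Raz}. We use its formulation by relative entropy and mutual information \cite{CC,Nair}. For the Hamming distance, it can be applied to each stored symbol separately. Such an argument cannot be transferred to the Levenshtein distance by embedding that metric in $\ell_1$, because the distortion must grow with the length of the strings \cite{KN,KR}. Embeddings of the Hamming metric into the edit metric at constant rate are studied in \cite{Bhat}. There the aim is to preserve distances, while a malleable code tries to shrink them.

Fully synchronizing two strings of length $N$ at distance $k$ can require on the order of $k\ln(N/k)$ bits; see \cite{Orl}. To improve on (\ref{eq:count}), we agree on only part of the strings and avoid the logarithmic factor. Cutting files at places determined by their content is standard in deduplication \cite{LBFS}. Our proof adapts this idea by cutting at a rate proportional to self-information.

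\section{Problem Statement}
\label{sec:problem}
Logarithms are natural and entropies are in nats. The storage alphabet $\cV$ is finite, with $|\cV|\ge2$. The letter $c$, and constants in $O(\cdot)$, depend only on $|\cV|$ and may change between occurrences. The length of a string $a$ is $\ell(a)$. The Levenshtein distance $d(a,b)$ is the least number of single-symbol insertions, deletions, and substitutions that turn $a$ into $b$.

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ on $\cW\times\cW$, where $2\le|\cW|<\infty$. We assume that all marginal probabilities are at least $p_*>0$, so $|\cW|\le1/p_*$. The two marginals need not be equal.

A code consists of two encoders $f,g:\cW^n\to\cV^*$ and a decoder $\cV^*\to\cW^n$. Its codewords are $A=f(X_1^n)$ and $B=g(Y_1^n)$.

\begin{defn}
A sequence of codes with $n\to\infty$ \emph{achieves} $(K,L,M)$ if both decoding error probabilities tend to zero and
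\[
\E\ell(A)\le nK+o(n),\qquad \E\ell(B)\le nL+o(n),\qquad \E d(A,B)\le nM+o(n).
\]
\end{defn}

This includes the block codes and the zero-error variable-length codes of \cite{VKG}. Our lower bounds hold for all of them. We write $\ML(K)$ for the least $M$ such that block codes, whose encoders have fixed output lengths, achieve $(K,K,M)$. We define $\MH(K)$ likewise with the Hamming distance, charging one for each excess symbol if the lengths differ. Clearly $\ML\le\MH$.

The results use the following quantities. First,
\[
\epsilon=\min_\sigma\Pr[Y\ne\sigma(X)],\qquad K_0=\max\big\{2,\lceil\ln|\cW|/\ln|\cV|\rceil\big\},
\]
where $\sigma$ ranges over permutations of $\cW$. Second, form the bipartite graph joining $x$ to $y$ when $p(x,y)>0$. The \emph{common part} $Z$ is the connected component containing $(X,Y)$. It is a function of $X$ and also of $Y$. We put $\Sigma=H(X|Z)+H(Y|Z)$.

\section{Constructive Palimpsest Codes}
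\label{sec:codes}
The first two schemes of Section~\ref{sec:examples} extend to any source.

\begin{prop}
\label{prop:codes}
For $K\ge K_0$, $\MH(K)\le K_0\epsilon$. There is also a $K_1$, depending only on $|\cW|$, such that $\MH(K)\le\Sigma/\ln K$ for $K\ge K_1$.
\end{prop}
\begin{IEEEproof}
In both schemes one flag symbol tells the decoder which encoder was used. For the first, write each $\sigma(X_i)$, or each $Y_i$, with the same injection $\cW\to\cV^{K_0}$.

For the second, both encoders write $Z_1^n$ with $K_0$ symbols per letter. This part never changes. The first encoder then takes the index of $X_1^n$ in its conditionally typical set given $Z_1^n$. In base $r=\lceil K\rceil$, this index has $n(H(X|Z)+o(1))/\ln r$ digits. Each digit is written as a single one in a field of $r$ symbols that are otherwise zero. The second encoder does the same for $Y_1^n$, and the shorter word is padded with zeros. Apart from the flag, the cost is at most the number of pulses in the two words, which is $n(\Sigma+o(1))/\ln r$. The rate is at most $K_0+r\ln|\cW|/\ln r+o(1)$, which is below $K$ for large $K$.
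\end{IEEEproof}

\section{Entropy and Edit Distance}
\label{sec:strings}
In this section $(A,B)$ is any pair of random strings with finite support.

For each pair of strings, fix an optimal \emph{alignment}. This is a sequence of columns whose upper entries spell the first string and whose lower entries spell the second. Each column is a match, a substitution, a deletion, or an insertion. Columns of the last three kinds are \emph{edits}, and there are $d(A,B)$ of them.

\subsection{Hypercontractive Pairs}
\begin{defn}
Let $0<\theta\le1$. A pair $(A,B)$ with finitely supported law $P$ is \emph{$\theta$-hypercontractive} if
\[
D(Q_A\|P_A)+D(Q_B\|P_B)\le(2-\theta)\,D(Q\|P)
\]
for every law $Q$ on the support of $P$.
\end{defn}

A constant pair has this property for every $\theta$. The following facts are standard in substance \cite{AG,CC,Nair}.

\begin{lem}
\label{lem:basic}
\begin{enumerate}
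\item[(i)] A product of $\theta$-hypercontractive laws is $\theta$-hypercontractive. The property passes from $(A,B)$ to $(f(A),g(B))$ for any maps $f,g$.
\item[(ii)] The pair is $\theta$-hypercontractive if and only if every finite-valued random variable $U$ satisfies
\begin{equation}
\label{eq:sdpi}
\theta\,I(U;A,B)\le I(U;A|B)+I(U;B|A).
\end{equation}
\item[(iii)] For such a pair, if $\Pr[A\in F]=\alpha$ and $\Pr[B\in F']=\beta$, then $\Pr[A\in F,B\in F']\le\max(\alpha,\beta)^{1+\theta/2}$.
\item[(iv)] Suppose all nonzero marginal probabilities of a law are at least $\pi$. Suppose the pairs of probability at least $\tau>0$ form a connected bipartite graph on the two marginal supports. Then the law is $(\pi^2\tau/17)$-hypercontractive.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

One can read $I(U;A,B)$ as the amount of information agreed on, and the right side of (\ref{eq:sdpi}) as the cost of agreeing.

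\subsection{Cutting at Surprising Symbols}
We will cut the alignment into pieces of roughly equal information content. The cuts must be likely both for someone who sees only $A$ and for someone who sees only $B$. The next lemma makes this possible. It says that a symbol which surprises an informed predictor $p$ usually also surprises a nearby predictor $q$.

\begin{lem}
\label{lem:surprise}
For laws $p,q$ on a finite set, with $[x]_+=\max(x,0)$,
\[
\sum_{a:\,p(a)>0}p(a)\Big[\ln\frac1{p(a)}-2\ln\frac1{q(a)}\Big]_+\le42\,D(p\|q).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:surprise}.
\end{IEEEproof}

\begin{thm}
\label{thm:cut}
Let $(A,B)$ be $\theta$-hypercontractive. Let $k,N\ge1$ satisfy $\E d(A,B)\le k$ and $\E\ell(A)\le N$. Then
\[
H(A,B)\le c\,k\Big(\ln\Big(2+\frac Nk\Big)+\frac1\theta\Big).
\]
\end{thm}
\begin{IEEEproof}
\emph{Step 1: Separate the edits from the matches.}
Let $V=V_1V_2\cdots$ be the string of matched symbols. Let $T$ be the alignment with these symbols erased, so that $T$ lists the edit columns and the lengths of the runs of matches around them. The pairs $(A,B)$ and $(T,V)$ determine each other. Hence
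\[
H(A,B)=\Gamma+S,\qquad\text{where } \Gamma=H(T),\quad S=H(V|T).
\]
Under the geometric law of mean $N/k$, a run length $r$ has code length at most $\ln(1+N/k)+rk/N$. There are $d(A,B)+1$ possibly empty runs, of total length at most $\ell(A)$. Each is followed by an edit column or by the end of the alignment, which costs $O(1)$ to specify. Therefore
\begin{equation}
\label{eq:gamma}
\Gamma\le ck\ln(2+N/k).
\end{equation}

\emph{Step 2: Compare three predictors.}
Let $p_i$ be the conditional law of $V_i$ given $(T,V_1^{i-1})$, and put $\mu_i=-\ln p_i(V_i)$. Then $\E\sum_i\mu_i=S$.

For a position $z$ of $A$, consider the law of the next symbol, or of termination, given that $A$ begins with $A_1^{z-1}$. Let $\alpha_z$ be minus the logarithm of the probability it assigns to $A_z$. Then
\begin{equation}
\label{eq:alpha}
\E\sum_z\alpha_z\le H(A)\le\Gamma+S.
\end{equation}
Define $\beta_z$ from $B$ in the same way. Let match $i$ occupy position $z(i)$ of $A$ and position $z'(i)$ of $B$.

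The predictor $q_i$ used for position $z(i)$ of $A$ is determined by $(T,V_1^{i-1})$. Hence
\[
\E\sum_iD(p_i\|q_i)=\E\sum_i(\alpha_{z(i)}-\mu_i)\le\Gamma,
\]
and the same holds for $B$. Put $\nu_i=\min\{\mu_i,2\alpha_{z(i)},2\beta_{z'(i)}\}$. Applying Lemma~\ref{lem:surprise} to both strings gives
\begin{equation}
\label{eq:overlap}
\E\sum_i(\mu_i-\nu_i)\le84\,\Gamma.
\end{equation}

\emph{Step 3: Cut.}
Let $b=20/\theta$. Given $(A,B)$, draw independent Poisson variables $\xi_i$ of means $\nu_i/b$, and \emph{mark} match $i$ if $\xi_i>0$. The expected number of marks is at most $S/b$. The marked columns divide the rest of the alignment into possibly empty \emph{gaps}. Let $U$ list, in order:
\begin{itemize}
\item the marked symbols;
\item for each gap, its numbers of columns of the four kinds;
\item the content of each gap that contains no edit.
\end{itemize}

\emph{Step 4: $U$ carries most of $S$.}
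Call a match \emph{hidden} if it lies in a gap that contains an edit. Given $(T,U)$, we know which matches are hidden and the values of all the others. The hidden ones can be coded from left to right with the laws $p_i$, so
\[
H(V|T,U)\le\E\sum_{i\text{ hidden}}\mu_i.
\]
A hidden match is joined to some edit by a stretch of unmarked matches that includes itself. Fix $(A,B)$, an edit, and a direction. Let $x_1,x_2,\ldots$ be the successive values of $\nu_i$ along the adjacent run. The expected sum of these values before the first mark is
\[
\sum_jx_je^{-(x_1+\cdots+x_j)/b}\le\int_0^\infty e^{-x/b}\,dx=b.
\]
Thus $\E\sum_{\text{hidden}}\nu_i\le2bk$. With (\ref{eq:overlap}),
\begin{equation}
\label{eq:gain}
I(U;A,B)\ge I(U;V|T)\ge S-2bk-84\,\Gamma.
\end{equation}

\emph{Step 5: $U$ is cheap to agree on.}
Let $\Xi$ be the vector of the $\xi_i$, indexed by the positions of $A$ and zero at unmatched positions. Let $F$ list the three edit counts of each gap. Then $U$ is a function of $(A,\Xi,F)$, so
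\[
I(U;B|A)\le I(\Xi;B|A)+H(F|A,\Xi).
\]
The first term is at most the expected divergence of the law of $\Xi$ given $(A,B)$ from any law depending only on $A$. Choose independent Poisson laws of means $2\alpha_z/b$. The divergence of a Poisson law of mean $x$ from one of mean $y\ge x$ is $x\ln(x/y)-x+y\le y$. By (\ref{eq:alpha}), the first term is at most $2(\Gamma+S)/b$.

Written in unary, $F$ takes one bit per edit and three bits per gap. So the second term is at most $k+3(1+S/b)\le4k+3S/b$. The same argument applies with the strings exchanged, and therefore
\begin{equation}
\label{eq:cost}
I(U;A|B)+I(U;B|A)\le8k+10(\Gamma+S)/b.
\end{equation}

Substituting (\ref{eq:gain}) and (\ref{eq:cost}) into (\ref{eq:sdpi}) yields
\[
S-40k/\theta-84\,\Gamma\le8k/\theta+(\Gamma+S)/2.
\]
Hence $\Gamma+S\le170\,\Gamma+96k/\theta$, and (\ref{eq:gamma}) completes the proof.
\end{IEEEproof}

\subsection{Finding a Center}
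Theorem~\ref{thm:cut} loses a constant factor in front of the logarithm. A second argument removes this loss, at the price of a worse dependence on $\theta$. In the pulse-position code, every update passes through the word with no pulses. We show that something similar happens for any hypercontractive pair at small distance. A shortest path from $A$ to $B$ passes through a string of small entropy.

\begin{lem}
\label{lem:cell}
Let $h\ge2$ and $0\le t\le h$ be integers, and let $(A,B)$ be $\theta$-hypercontractive. Suppose that $\ell(A)$ is a fixed power of two not exceeding $2^h$, and that $d(A,B)\le t$ always. Then
\[
H(A)+H(B)\le t\,\big(h\ln2+c\,\theta^{-2}\ln h\big).
\]
\end{lem}
\begin{IEEEproof}
If $t=0$, apply (\ref{eq:sdpi}) to $U=A=B$. Assume $t\ge1$. Index both strings from position $1$. To read outside their ends, extend them in both directions by a fixed symbol, and extend the alignment by matches.

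\emph{Step 1: Few windows hold unlikely words.}
Let $J=[u,v]$ range over the dyadic subintervals of $[1,\ell(A)]$. A \emph{$j$-window} of $J$ is a possibly empty interval $[u',v']$, with $v'\ge u'-1$, such that $|u'-u|\le jh$ and $|v'-v|\le jh$. Put $\lambda=(24h)^{2/\theta}$. The dictionary $\cD_J$ consists of all words $w$ such that
\[
\Pr[A_I=w]\ge1/\lambda\quad\text{or}\quad\Pr[B_I=w]\ge1/\lambda
\]
for some $(h+1)$-window $I$ of $J$. It has at most $h^{O(1)}\lambda$ words.

Consider triples made of one of the two strings, an interval $J$, and a $j$-window of $J$. Call the triple \emph{rare} if the word in the window is not in $\cD_J$. Let $R_j$ be the expected number of rare triples. We claim that
\begin{equation}
\label{eq:rec}
R_j\le h^{O(1)}+\tfrac14R_{j+1}\qquad(1\le j\le h).
\end{equation}

An empty window is never rare. At most $h^{O(1)}$ triples have a window that spans an edit column. Indeed, there are at most $h$ edits and $h+1$ dyadic levels. On each level only $O(h^2)$ intervals have windows that reach a given position, and each interval has $O(h^4)$ windows.

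The word in any other window $I$ also occurs in the other string at $I+s$ for some $|s|\le h$. This is a $(j+1)$-window of $J$. For $w\notin\cD_J$, Lemma~\ref{lem:basic}(iii) gives
\[
\Pr[A_I=w,\ B_{I+s}=w]\le\frac{\Pr[A_I=w]+\Pr[B_{I+s}=w]}{24h},
\]
and likewise with the strings exchanged. Summing over the strings, $J$, $I$, $s$, and $w$ gives at most $2(2h+1)R_{j+1}/(24h)\le R_{j+1}/4$. This proves (\ref{eq:rec}). Since $R_{h+1}\le2^hh^{O(1)}$, iteration gives
\begin{equation}
\label{eq:few}
R_1\le h^{O(1)}.
\end{equation}

\emph{Step 2: Build the center.}
Return to the unextended alignment. Attach each insertion to the preceding position of $A$, or to position $1$ if there is none. Each $J$ then owns a block of consecutive columns containing some number $t_J$ of edits. The block spells $A_J$ above and a word $B^J$ below, and $B^J$ occupies a $1$-window of $J$ in $B$.

Starting from $[1,\ell(A)]$, bisect $J$ whenever
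\[
|J|>1,\qquad t_J>0,\qquad A_J\notin\cD_J,\qquad B^J\notin\cD_J.
\]
At each leaf $J$ of the resulting tree, put $C_J=B^J$ if $B^J\in\cD_J$, and $C_J=A_J$ otherwise. Let $C$ be the concatenation of these words. It is a function of $(A,B)$, and
\begin{equation}
\label{eq:geodesic}
d(A,C)+d(C,B)\le t.
\end{equation}
If $t_J=0$, then $C_J=A_J=B^J$. If $t_J>0$, then $C_J$ is in $\cD_J$ or is a single symbol.

\emph{Step 3: Either string nearly determines the center.}
Suppose one of the strings is known. Let $\rho$ be the number of intervals $J$ that have a rare $1$-window in that string. We describe $C$ in three parts.
\begin{itemize}
\item List the minimal bisected intervals, which determine the tree. They are disjoint and each contains an edit, so there are at most $t$. Each is among the $\rho$ known candidates. By (\ref{eq:few}) and concavity, the expected cost is at most $t\,\E\ln(1+\rho)=O(t\ln h)$.
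\item For each edit, give its kind and its leaf. There are at most $ht+1$ leaves, so this costs $O(t\ln h)$. It determines where every leaf lies in both strings, and hence $C_J$ whenever $t_J=0$.
\item Give $C_J$ for the at most $t$ other leaves. This costs $O(t\ln(h\lambda))=O(t\theta^{-1}\ln h)$.
\end{itemize}
Thus $H(C|A)+H(C|B)=O(t\theta^{-1}\ln h)$. Taking $U=C$ in (\ref{eq:sdpi}) gives $H(C)=O(t\theta^{-2}\ln h)$.

Given $C$, each of $A$ and $B$ is described by its distance from $C$ and a shortest sequence of edits. Each edit has $O(2^h)$ possibilities. By (\ref{eq:geodesic}),
\[
H(A|C)+H(B|C)\le2\ln(t+1)+t(h\ln2+c).
\]
Adding $2H(C)$ proves the lemma.
\end{IEEEproof}

To use Lemma~\ref{lem:cell} for long strings, we must cut both at corresponding places. Conditioning on those places can destroy hypercontractivity. The next lemma restores it by conditioning on somewhat more, in the manner of an expander decomposition.

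\begin{lem}
\label{lem:restore}
Let $(A,B)$ be $\theta$-hypercontractive, and let $G$ be a function of $(A,B)$. There is a finite-valued $U$ that determines $G$, such that $I(U;A,B)\le4H(G)/\theta$ and every conditional law of $(A,B)$ given $U=u$ is $(\theta/2)$-hypercontractive.
\end{lem}
\begin{IEEEproof}
Among variables that determine $G$, choose $U$ to minimize
\[
\Phi(U)=I(U;A|B)+I(U;B|A)-\tfrac\theta2I(U;A,B).
\]
This is the expectation of a continuous function of the posterior law of $(A,B)$. By compactness and Carath\'eodory's theorem, applied for each value of $G$, a finite-valued minimizer exists. By (\ref{eq:sdpi}),
\[
\tfrac\theta2I(U;A,B)\le\Phi(U)\le\Phi(G)\le2H(G).
\]
Suppose the law given some value $u$ of positive probability is not $(\theta/2)$-hypercontractive. By Lemma~\ref{lem:basic}(ii), some variable $U'$ has negative $\Phi$ under that law. Let $U'$ be constant when $U\ne u$. The chain rule gives $\Phi(U,U')<\Phi(U)$, a contradiction.
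\end{IEEEproof}

\begin{thm}
\label{thm:center}
Under the hypotheses of Theorem~\ref{thm:cut}, with $\Lambda=4+N/k$,
\[
H(A)+H(B)\le k\big(\ln\Lambda+c\,\theta^{-2}\ln\ln\Lambda\big).
\]
\end{thm}
\begin{IEEEproof}
Let $h=\lceil\log_2\Lambda\rceil$. Extend both strings to the right with a new blank symbol, and extend the alignment by matches. Attach insertions to positions of $A$ as before. Cover $A$ by $s=\lfloor\ell(A)/2^h\rfloor+1$ consecutive intervals of length $2^h$, so that $\E s\le2k$.

Repeatedly bisect any interval of length greater than one that owns more than $h$ edits. Call the final intervals \emph{cells}. On each of the $h$ levels at most $d(A,B)/h$ intervals are bisected. So there are at most $s+d(A,B)$ cells.

Let $G$ record $s$, the bisection trees, and the three edit counts of each cell. With counts in unary, this takes $O(s+d(A,B))$ bits, so $H(G)\le ck$. Take $U$ from Lemma~\ref{lem:restore}. Then $I(U;A,B)\le ck/\theta$.

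Fix $U=u$. Each cell now has a fixed number $t$ of edits, and its two words occupy fixed positions of $A$ and of $B$. By Lemma~\ref{lem:basic}(i), these words are a $(\theta/2)$-hypercontractive pair. If $t\le h$, Lemma~\ref{lem:cell} applies to them. If $t>h$, the cell has length one, so both words have length at most $t+1$ and entropy $O(t)$. The words of the cells determine the two strings. Summing over cells and averaging over $u$,
\[
H(A|U)+H(B|U)\le k\big(h\ln2+c\,\theta^{-2}\ln h\big).
\]
Now add $I(U;A)+I(U;B)\le ck/\theta$ and use $2^h\le2\Lambda$.
\end{IEEEproof}

\section{General Characterizations}
\label{sec:general}
We return to the palimpsest problem. The source pair need not be hypercontractive, since we may first reveal side information.

\begin{prop}
\label{prop:converse}
Let $Z'$ be finite-valued and jointly distributed with $(X,Y)$. Suppose every conditional law of $(X,Y)$ given $Z'$ is $\theta$-hypercontractive. Then every achievable $(K,L,M)$ satisfies
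\begin{align}
H(X|Z')+H(Y|Z')&\le cM\big(\ln(2+K/M)+1/\theta\big),\label{eq:conv1}\\
H(X|Z')+H(Y|Z')&\le M\big(\ln(4+K/M)+c\,\theta^{-2}\ln\ln(4+K/M)\big).\label{eq:conv2}
\end{align}
The right sides are read as zero when $M=0$.
\end{prop}
\begin{IEEEproof}
Adjoin $Z'_i$ to each $(X_i,Y_i)$ independently. Given the whole sequence $(Z'_i)=z$, the codewords are $\theta$-hypercontractive by Lemma~\ref{lem:basic}(i). Apply Theorems~\ref{thm:cut} and~\ref{thm:center} with $k=1+\E[d(A,B)|z]$ and $N=1+\E[\ell(A)|z]$. For the former, use $H(A)+H(B)\le2H(A,B)$.

Both bounds have the form $k\phi(N/k)$ with $\phi$ positive, increasing, and concave on $[0,\infty)$. Such a function is jointly concave and nondecreasing in $(k,N)$. We may therefore average over $z$ and substitute $k=nM+o(n)$ and $N=nK+o(n)$. By Fano's inequality, the conditional entropies of $A$ and $B$ are at least $nH(X|Z')-o(n)$ and $nH(Y|Z')-o(n)$. Divide by $n$ and let $n\to\infty$.
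\end{IEEEproof}

\subsection{The Order of the Trade-off}
\begin{thm}
\label{thm:order}
There are constants $c_1,c_2>0$, depending only on $p_*$ and $|\cV|$, such that (\ref{eq:main}) holds for every memoryless pair with marginal probabilities at least $p_*$ and every $K\ge K_0$. The lower bound holds for every achievable triple $(K,L,M)$ with $K\ge2$, including those achieved by variable-length codes.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Proposition~\ref{prop:codes} and $\Sigma\le2\ln|\cW|$. For $K_0\le K<K_1$ the two minimands need not be compared exactly, because $1/\ln K$ is then bounded below and $\epsilon\le1$.

For the lower bound assume $\epsilon>0$. Let $\tau$ be the largest number such that two entries of the matrix $p(x,y)$ in a common row or column are both at least $\tau$. The entries exceeding $\tau$ lie on the graph of a permutation. Hence $\epsilon\le|\cW|^2\tau$, and so $\tau\ge p_*^2\epsilon$.

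Suppose the two entries share a row $x$; the other case is symmetric. Let $(x,y)$ be a largest entry of this row, and let $(x,y')$ be another entry of size at least $\tau$. Let $(x',y')$ be a largest entry of column $y'$. Both $p(x,y)$ and $p(x',y')$ are at least $p_*/|\cW|\ge p_*^2$.

Split off mass $p_*^2$ from each of $(x,y)$ and $(x',y')$. If $x'\ne x$, also split off mass $p_*^2\epsilon$ from $(x,y')$. Put $Z'=*$ on the mass split off, and $Z'=(X,Y)$ elsewhere. Given $Z'=*$, the support is connected, its entries are at least $\epsilon/3$, and its nonzero marginal probabilities are at least $1/3$. By Lemma~\ref{lem:basic}(iv), Proposition~\ref{prop:converse} applies with $\theta=\epsilon/459$.

The event $Z'=*$ has probability at least $2p_*^2$. On it, $Y$ takes two values, each with probability at least $1/3$. So $H(Y|Z')\ge p_*^2$. For $K\ge2$ we have $\ln(2+K/M)\le\ln K+\ln(1+1/M)\le\ln K+M^{-1/2}$. Thus (\ref{eq:conv1}) gives
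\[
p_*^2\le c\big(M\ln K+\sqrt M+M/\epsilon\big).
\]
One of the three terms is at least $p_*^2/(3c)$. Since $\epsilon\le1$, each case gives $M\ge c_1\min\{\epsilon,1/\ln K\}$.
\end{IEEEproof}

The theorem is insensitive to the choice of local operations. Suppose each operation of an edit distance replaces a substring of length at most $r$ by another of length at most $r$. That distance is at least $d/r$, so the lower bound holds with $c_1/r$.

\begin{rem}
If $\epsilon>0$, the cost is positive at every finite rate. In particular, the point $(3,3,0)$ stated for the noisy typewriter in \cite[Sec.~VI-A]{VKG} is not achievable. The Cartesian product graph used there joins words that differ in one letter, whereas the memoryless channel changes a linear number of letters.
\end{rem}

\subsection{The Constant at High Rate}
\begin{thm}
\label{thm:sharp}
Fix a memoryless pair with positive marginals and a storage alphabet. There is a constant $c_3$, depending on both, such that for all sufficiently large $K$,
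\[
\frac{\Sigma}{\ln K+c_3\ln\ln K}\le\ML(K)\le\MH(K)\le\frac{\Sigma}{\ln K}.
\]
\end{thm}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:codes}. For the lower bound assume $\Sigma>0$, so that $\epsilon>0$. Given the common part $Z$, the support of $(X,Y)$ is connected. By Lemma~\ref{lem:basic}(iv), Proposition~\ref{prop:converse} applies with $Z'=Z$ and some $\theta>0$. Let $M=\ML(K)$. Theorem~\ref{thm:order} gives $K/M\le(K\ln K)/c_1$ for large $K$. Substitute this into (\ref{eq:conv2}).
\end{IEEEproof}

The counting argument behind (\ref{eq:count}) has a conditional entropy in the place of $\Sigma$. When the support is connected, the true numerator is $H(X)+H(Y)$, however strongly the versions are correlated. At high rate it is then optimal, to leading order, to erase the old description and write a new one.

\section{Discussion and Conclusions}
\label{sec:final}
For memoryless editing at rates $K\ge K_0$, the better of two simple schemes is optimal up to a factor depending only on $p_*$ and $|\cV|$. One may store the source letter by letter, or one may store pulse positions. Insertions and deletions can lower the cost, as Section~\ref{sec:examples} shows. They change neither its order nor, for a fixed source, its leading term at high rate.

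We have not determined the exact region. Even for uniform bits, we do not know whether $\ML(K)/\epsilon\to1$ when $\epsilon\to0$ and $\ln K=o(1/\epsilon)$. The bounds of Proposition~\ref{prop:converse} hold at all rates, but we give no new codes between the entropy and $K_0$. The constants in Theorem~\ref{thm:order} deteriorate as $p_*\to0$, so a large gain from insertions and deletions remains possible for large source alphabets. Operations that move long blocks at unit cost are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
(i) Let $Q$ be a law of $(A_1,B_1,A_2,B_2)$, and let $P$ be a product of two $\theta$-hypercontractive laws. By the chain rule and convexity,
\[
D(Q_{A_1A_2}\|P_{A_1}P_{A_2})\le D(Q_{A_1}\|P_{A_1})+\E_QD(Q_{A_2|A_1B_1}\|P_{A_2}).
\]
Add the same bound for $B$, apply the hypothesis to each factor, and recombine by the chain rule. For the second claim, lift a law of $(f(A),g(B))$ to a law of $(A,B)$ using the conditional distribution under $P$. This preserves the joint divergence and does not decrease the marginal divergences.

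(ii) Inequality (\ref{eq:sdpi}) is the same as $I(U;A)+I(U;B)\le(2-\theta)I(U;A,B)$. This follows by averaging the definition over the posterior laws given $U$. Conversely, given $Q$, let $U=1$ have small probability $\eta$ and posterior $Q$, and let $U=0$ otherwise. The second posterior is within $O(\eta)$ of $P$, so its divergences are $O(\eta^2)$. Divide by $\eta$ and let $\eta\to0$.

(iii) Let $Q$ be $P$ conditioned on the joint event, of probability $\gamma>0$. The definition gives $\ln(1/\alpha)+\ln(1/\beta)\le(2-\theta)\ln(1/\gamma)$. Now use $2/(2-\theta)\ge1+\theta/2$.

(iv) Write $D,D_A,D_B$ for the joint and marginal divergences of $Q$ from $P$, and $r,r_A,r_B$ for the corresponding densities. Put
\[
\Delta=2D-D_A-D_B=D(Q\|Q_AP_{B|A})+D(Q\|Q_BP_{A|B}).
\]
Since $D(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$,
\[
\Delta\ge\E_P\big[(\sqrt r-\sqrt{r_A})^2+(\sqrt r-\sqrt{r_B})^2\big]\ge\tfrac12\E_P(\sqrt{r_A}-\sqrt{r_B})^2.
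\]
The graph has at most $2/\pi$ vertices. By the Cauchy--Schwarz inequality along a path, any two values of $\sqrt{r_A}$ differ by at most $\omega$, where $\omega^2=4\Delta/(\pi\tau)$. As $r_A\le1/\pi$ and $\E_Pr_A=1$, we get
\[
D_A\le\E_P(r_A-1)^2\le4\omega^2/\pi=16\Delta/(\pi^2\tau).
\]
The same holds for $D_B$. Hence $2D\le33\Delta/(\pi^2\tau)$, so $\Delta\ge(\pi^2\tau/17)D$, as required.

\section{Proof of Lemma~\ref{lem:surprise}}
\label{app:surprise}
Fix a letter $a$, and write $x=p(a)$ and $y=q(a)$. Its term is positive only if $x<y^2$, and then it equals $x\ln(y^2/x)\le y^2-x$.

If $y\le\frac12$, then $x<y/2$, and so $y^2-x\le y\le12(\sqrt y-\sqrt x)^2$. These letters contribute at most $12D(p\|q)$ in total.

At most one letter has $y>\frac12$. If its term is positive, then $1-x>1-y^2\ge\frac32(1-y)$. Hence
\[
y^2-x\le1-x\le30\big(\sqrt{1-x}-\sqrt{1-y}\big)^2\le30\,D(p\|q).
\]
The last step applies data processing to the indicator of $a$.

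\end{document}
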